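\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,url}
\usepackage[ruled,vlined]{algorithm2e}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\|#1\right\|_\infty}
\newcommand{\spn}[1]{\left|#1\right|_{\mathrm{span}}}
\newcommand{\Solve}{\textnormal{\textsc{Solve}}}
\newcommand{\Lift}{\textnormal{\textsc{Lift}}}

\title{Polynomial-Time Planning in\\ Metastable Zero-Sum Markov Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the complexity of computing optimal strategies in two-player zero-sum Markov games. The usual guarantees grow polynomially with the effective horizon $(1-\gamma)^{-1}$, and no polynomial-time algorithm is known. We show that the dependence on the horizon becomes polylogarithmic when the dynamics have boundedly many metastable regions. Let $k$ be the largest number of disjoint sets of states in which the players can hold the process for $\tau$ steps with probability above $3/4$. For a game with $n$ states, our deterministic algorithm reaches Bellman residual $\zeta$ with $\tau\,(n\log\frac{2n\tau}{1-\gamma})^{O(k)}\log(1/\zeta)$ evaluations of the Shapley operator. For fixed $k$ and polynomially bounded $\tau$, it solves turn-based games exactly in polynomial time, under both the discounted and the average reward. This includes all turn-based games with a bounded concentrability coefficient. When $k=1$, which holds if every stationary profile mixes in time $\tau$, we obtain a strongly polynomial algorithm. Neither result requires a small set of states that is visited under all profiles.
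\end{abstract}

\section{Introduction}

Zero-sum Markov games, introduced by Shapley \cite{shapley}, are the basic model of competitive reinforcement learning (RL) \cite{littman}. Their statistical theory is well developed \cite{sidford,zhang}, and model-based methods reduce learning to planning in an estimated game. Planning itself is less well understood. A Markov decision process (MDP) can be solved by linear programming in time polynomial in $\log\frac1{1-\gamma}$, where $\gamma$ is the discount factor. With two players no such algorithm is known, even when they move in turns \cite{condon,am}.

The dynamics encountered in RL are often assumed to be stable. A standard hypothesis in average-reward learning is that every policy mixes rapidly \cite{jinsidford}. Approximate dynamic programming assumes that the transition laws have bounded density with respect to a reference measure \cite{munos}. Many systems are metastable: they settle quickly into one of a few regimes and switch regimes only rarely. It is natural to ask whether these properties make a game easy to solve.

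Two classical results give a partial answer. Hansen, Miltersen and Zwick \cite{hmz} solve turn-based games in strongly polynomial time when the discount factor is fixed. Akian and Gaubert \cite{ag} extend this to average-reward games in which one state is reached quickly whatever the players do. Both arguments rest on a contraction. Rapid mixing does not supply such a state. Metastability is a more serious obstacle, because a vector can then have an exponentially small Bellman residual and still be far from the value, even modulo constants. To our knowledge, polynomial-time solvability was open in both cases.

This paper settles both. The relevant quantity is the \emph{trap number} $k(\tau)$, the largest number of disjoint sets in which the process can be held for $\tau$ steps. Our algorithm raises the current value estimate by long uniform steps and recomputes recursively the states that fall behind. The states that keep up always form a trap. Each level of the recursion therefore uses up one trap, and the depth is at most $k(\tau)$.

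\paragraph{Main results and implications.}
Table~\ref{tab:summary} compares our results with earlier ones.
\begin{enumerate}
\item \textit{Planning with polylogarithmic horizon dependence.} In any zero-sum game, including games with simultaneous moves, the Bellman residual can be halved with $\tau(CnL^2)^{k(\tau)+1}$ operator evaluations. Here $L$ is logarithmic in $n$, $\tau$ and the horizon (Theorem~\ref{thm:main}).
\item \textit{Exact solution of turn-based games.} If $k(\tau)$ is bounded for a polynomially bounded $\tau$, then discounted, average-reward and Blackwell optimal strategies can be computed in polynomial time (Corollary~\ref{cor:main}). Profiles may have several recurrent classes or exponentially large mixing times.
\item \textit{Strongly polynomial time under mixing.} If $k(\tau)=1$, the number of arithmetic operations needed to solve a turn-based game depends only on its dimensions and on $\tau$ (Corollary~\ref{cor:strong}).
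\end{enumerate}

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
Structure & Earlier polynomial bound & This paper\\
\midrule
One state reached in time $\tau$ by all profiles & strongly polynomial \cite{ag} & strongly polynomial\\
Every profile mixes in time $\tau$ & none known & strongly polynomial\\
Bounded feedback vertex set & polynomial \cite{acs} & polynomial\\
Bounded concentrability & none known & polynomial\\
Bounded trap number $k(\tau)$ & none known & polynomial\\
\bottomrule
\end{tabular}
\caption{Exact solution of two-player turn-based games, for $\tau$ polynomial in the number of states. The last class contains all the others. The result of \cite{acs} is stated for simple stochastic games.}
\label{tab:summary}
\end{table}

Thus slow mixing alone does not make a Markov game hard. A hard family must have an unbounded number of regions that can be slow at the same time. Our exponent grows linearly with this number, so we do not resolve the complexity of unrestricted games.

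\subsection{Literature Review}

\paragraph{General games and contractions.}
Simple stochastic games lie in $\mathrm{NP}\cap\mathrm{coNP}$ \cite{condon} and are polynomially equivalent to turn-based discounted and average-reward games \cite{am}. They admit subexponential algorithms \cite{ludwig}, and quasi-polynomial algorithms have recently been announced \cite{openai}. Policy iteration can take exponential time even on deterministic MDPs \cite{zhongye}. A fixed point of a sup-norm contraction can be approximated with polynomially many queries \cite{cly}, but that method is not known to run in polynomial time.

\paragraph{Structured games.}
Besides \cite{hmz,ag}, polynomial algorithms are known for simple stochastic games with few random vertices \cite{gh} or a bounded feedback vertex set \cite{acs}. The latter uses nested bisection over a fixed set of coordinates, as does the fixed-point algorithm of \cite{ss}. This requires a small set that meets every trap, whereas we bound only the number of disjoint traps. Remark~\ref{rmk:cover} shows that the difference is essential. For irreducible games, \cite{agnt} proves linear convergence at a rate that depends on the smallest transition probability and can be exponentially slow.

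\paragraph{Mixing and error bounds in MDPs.}
For uniformly mixing MDPs, Wang, Blanchet and Glynn \cite{wbg} bound the span of the change in the optimal Q-function under a reward perturbation, uniformly in $\gamma$. Zurek and Chen \cite{zc} study a Bellman sharpness condition and deduce linear convergence of relaxed and Halpern-type value iteration under uniform mixing. Proposition~\ref{prop:error} and Theorem~\ref{thm:mixing} are the two-player forms of these results. Such a horizon-free error bound can fail once there are two disjoint traps, and Theorem~\ref{thm:main} does not use one.

\paragraph{Related techniques.}
Shifting potentials on a set of states is the basis of the algorithms of \cite{gkk,begm}, and recursion on the complement of a set is familiar from parity games \cite{zielonka}. Disjoint invariant sets are used in \cite{agh} to characterize ergodicity of games qualitatively. We also use anchored iteration \cite{halpern} and the elimination of one suboptimal action at a time \cite{ye,hmz}.

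\section{Markov Games and Metastability}\label{sec:model}

A game has a state space $S$ of size $n$. At state $s$, the maximizer chooses $a\in A_s$ and the minimizer chooses $b\in B_s$, both from finite sets. The maximizer receives $r(s,a,b)\in[0,1]$, and the next state has law $P_{s,a,b}$. Let $m=\sum_s|A_s||B_s|$. The game is \emph{turn-based} if at each state one of the action sets is a singleton. For $\gamma\in(0,1)$ the payoff is the expected discounted reward, and $\gamma=1$ denotes the long-run average reward. A strategy is \emph{$\epsilon$-optimal} if it guarantees the value up to $\epsilon$ from every state against every opponent.

Inequalities, minima and positive parts of vectors are entrywise, and scalars are identified with constant vectors. Write $\spn{v}=\max v-\min v$. The Shapley operator is
\[
(Tv)(s)=\operatorname{val}\big[r(s,a,b)+\gamma P_{s,a,b}v\big]_{a\in A_s,\,b\in B_s},
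\]
where $\operatorname{val}$ is the value of a matrix game. It is monotone and satisfies $T(v+t)=Tv+\gamma t$ for scalars $t$. Hence it is nonexpansive in the span seminorm. For $\gamma<1$, its unique fixed point $v^*$ is the value \cite{shapley}.

A \emph{profile} $\pi$ selects one pair $(a,b)$ at each state and induces a Markov chain $(S_i)$ with kernel $P_\pi$. Two matrices satisfy $\operatorname{val}M-\operatorname{val}M'\le\max_{a,b}(M-M')_{ab}$. Therefore, for all $u,v\in\R^S$ there is a profile $\pi$ with
\begin{equation}\label{eq:dominate}
Tu-Tv\le\gamma P_\pi(u-v).
\end{equation}

A stationary strategy is \emph{greedy} for $v$ if it is optimal in each matrix game defining $Tv$. In turn-based games we take greedy strategies to be pure. We use the standard fact that
\begin{equation}\label{eq:greedy}
\spn{Tv-v}\le\zeta\quad\Longrightarrow\quad
\text{greedy strategies are }
\begin{cases}
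\zeta/(1-\gamma)\text{-optimal},&\gamma<1,\\
\zeta\text{-optimal},&\gamma=1.
\end{cases}
\end{equation}
Indeed, suppose $g\le Tv-v\le g+\zeta$ for a scalar $g$, and let $r_i$ be the reward at time $i$. The conditional mean of $r_i+\gamma v(S_{i+1})-v(S_i)$ is at least $g$ when the maximizer is greedy, and at most $g+\zeta$ when the minimizer is greedy. Multiplying by $\gamma^i$ and summing gives \eqref{eq:greedy}.

\begin{definition}[Trap number]
Let $\tau\ge1$ be an integer. A set $X\subseteq S$ is a \emph{$\tau$-trap} if there are a profile $\pi$ and a state $s\in X$ such that
\[
\mathbb P^\pi_s(S_0,\dots,S_\tau\in X)>3/4.
\]
The \emph{trap number} $k(\tau)$ is the largest number of pairwise disjoint $\tau$-traps.
\end{definition}

The trap number lies between $1$ and $n$, is nonincreasing in $\tau$, and does not depend on the rewards or on $\gamma$. It can be bounded by examining one Markov chain at a time.

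\begin{proposition}\label{prop:conditions}
Each of the following conditions, if it holds for every profile $\pi$, implies $k(\tau)\le d$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item There is a stochastic matrix $Q_\pi$ of rank at most $d$ whose rows are within total variation distance $1/4$ of the corresponding rows of $P_\pi^\tau$.
\item There is a set $Z_\pi$ of at most $d$ states whose expected hitting time from every state is at most $\tau/2$.
\item There is a probability measure $\mu_\pi$ with $P_\pi^\tau(s,\cdot)\le\frac34d\,\mu_\pi$ for all $s$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $X_1,\dots,X_k$ be disjoint traps, with starting states $s_1,\dots,s_k$. The probability of remaining in $X_i$ depends only on the actions chosen in $X_i$. We can therefore combine the $k$ witnessing profiles into one profile $\pi$ that witnesses all the traps. In particular, $P_\pi^\tau(s_i,X_i)>3/4$.

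Under (i), the matrix $[Q_\pi(s_i,X_j)]_{i,j}$ is nonnegative, has row sums at most one, and has diagonal entries above $1/2$. It is strictly diagonally dominant, so it has rank $k$. Its rank is also at most that of $Q_\pi$. Under (ii), Markov's inequality shows that every $X_i$ meets $Z_\pi$. Under (iii), $\mu_\pi(X_i)>1/d$ for every $i$.
\end{proof}

Condition (i) holds with $d=1$ if every profile has mixing time at most $\tau$. For larger $d$, it holds if after $\tau$ steps each chain is close to a mixture of $d$ regimes, which may depend on the profile. Condition (iii) shows that the concentrability bound $P_{s,a,b}\le c\mu$ gives $k(1)\le4c/3$. Finally, every $n$-trap contains a cycle of the transition graph, so $k(n)$ is at most the size of any feedback vertex set.

\begin{remark}\label{rmk:cover}
In a deterministic game, a bound on the number of disjoint cycles bounds the size of a smallest feedback vertex set \cite{rrst}. The stochastic analogue is false. Partition $S$ into $d$ blocks of size $4p$, and let every transition law be within total variation distance $1/4$ of the uniform law on some block. Then $k(1)\le d$ by (i). The game may offer at every state, for every block and every $p$-subset of it, an action that moves uniformly to the rest of that block. Every set of fewer than $d(p+1)$ states is then avoided forever by some profile, and $p$ is arbitrary.
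\end{remark}

\section{Recursive Lifting for Metastable Games}\label{sec:algorithm}

In this section and the next, fix $\gamma<1$ and an integer $\tau\ge1$. Put
\[
h=\lceil(1-\gamma)^{-1}\rceil,\qquad L=\log_2(2n\tau h).
\]
We first describe the subproblems that arise in the recursion.

\subsection{Admissible Operators}

For a nonempty $U\subseteq S$, call $F:\R^U\to\R^U$ \emph{admissible} if, for all $f,g\in\R^U$ and $s\in U$,
\begin{equation}\label{eq:admissible}
(Ff-Fg)(s)\le\gamma\max_{a,b}\sum_{s'\in U}P_{s,a,b}(s')\,(f-g)^+(s').
\end{equation}
By \eqref{eq:dominate}, $T$ is admissible on $S$. It follows directly from \eqref{eq:admissible} that admissibility is preserved by four operations:
\begin{itemize}[nosep]
\item adding a fixed vector;
\item taking the minimum with a fixed vector;
\item reflection, which replaces $F$ by $g\mapsto-F(-g)$;
\item freezing some coordinates of the argument and restricting the operator to the others.
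\end{itemize}
Every operator below is obtained from $T$ in this way, so evaluating it costs one evaluation of $T$.

An admissible $F$ is a monotone $\gamma$-contraction in the sup norm, and $F(f+t)\le Ff+\gamma t$ for $t\ge0$. We also use the comparison principle for a monotone contraction $H$ with fixed point $x$. If $g\le Hg$ then $g\le x$, and if $g\ge Hg$ then $g\ge x$. Both statements follow by iterating $H$.

\subsection{The Lifting Algorithm}

The algorithm consists of two procedures that call each other. The outer procedure, \Solve, halves the residual in each epoch. It first removes the positive part of the residual, and then removes the negative part by reflection.

\begin{algorithm}[htb]
\DontPrintSemicolon
\caption{$\Solve(F,v,\epsilon,\zeta)$}
\KwIn{an admissible $F$ on $U$, a vector $v$ with $\norm{Fv-v}\le\epsilon$, and a target $\zeta>0$}
\While{$\epsilon>\zeta$}{
$f\leftarrow\Lift\big(g\mapsto Fg+(v-Fv)^+,\ v,\ \epsilon\big)$\;
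$v\leftarrow-\Lift\big(g\mapsto\epsilon/8-F(-g),\ -f,\ 2\epsilon\big)$\;
$\epsilon\leftarrow\epsilon/2$\;
}
\KwRet{$v$}\;
\end{algorithm}

The inner procedure, \Lift, starts from a vector whose residual lies in $[0,\epsilon]$. Value iteration would climb from this vector by at most $\epsilon$ per step, although the fixed point may be about $h\epsilon$ higher. Instead, \Lift{} raises a ceiling above the vector and uses bisection to find a height at which some state falls behind the ceiling. That state is released, and the process repeats. The parameters are
\begin{equation}\label{eq:parameters}
\kappa=\frac{\epsilon}{8n},\quad
\delta=6\tau\epsilon,\quad
\bar t=10h\delta,\quad
\lambda=\frac{\kappa}{16\delta}=\frac1{768n\tau},\quad
N=\Big\lceil\frac1\lambda\ln\frac{16\bar t}{\kappa}\Big\rceil.
\end{equation}
Since $\bar t/\kappa=480n\tau h$, we have $N=O(n\tau L)$.

\begin{algorithm}[htb]
\DontPrintSemicolon
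\caption{$\Lift(F,v,\epsilon)$}
\KwIn{an admissible $F$ on $U$ and a vector $v$ with $0\le Fv-v\le\epsilon$}
$f_0\leftarrow v$ and $z_0\leftarrow0$\;
\For{$j=0,1,2,\dots$}{
\lIf{$Ff_j\le f_j+j\kappa$}{\KwRet{$f_j$}}
Set $\ell_j=v+z_j-f_j$, $X_j=\{s\in U:\ell_j(s)\le\delta\}$ and $I=[0,\bar t\,]$\;
\Repeat{$2\delta\le\hat D\le3\delta$}{
Let $t$ be the midpoint of $I$, and probe $t$ to obtain $(\hat y,\hat D)$\;
\lIf{$\hat D<2\delta$}{replace $I$ by its right half}
\lIf{$\hat D>3\delta$}{replace $I$ by its left half}
}
$f_{j+1}\leftarrow\hat y$ and $z_{j+1}\leftarrow z_j+t$\;
}
\end{algorithm}

The scalar $z_j$ is the total rise of the ceiling, and the vector $\ell_j$ records the lag behind it. In round $j$, define for $t\ge0$ the admissible operator
\begin{equation}\label{eq:G}
G_tg=\min\{f_j+t,\ Fg+j\kappa\}.
\end{equation}
A \emph{probe} of $t$ has three steps.
\begin{enumerate}[label=(P\arabic*)]
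\item Set $\hat\psi=f_j+t$ on $X_j$. If $X_j\ne U$, let $G'_t$ be the restriction of $G_t$ to $U\setminus X_j$, with the coordinates in $X_j$ frozen at $f_j+t$. On $U\setminus X_j$, set
\[
\hat\psi=\Solve\big(G'_t,\ f_j|_{U\setminus X_j},\ \bar t,\ \kappa/(8h)\big).
\]
\item Starting from $y=f_j$, repeat $N$ times the update $y\leftarrow(1-\lambda)G_ty+\lambda\hat\psi$. After each update, round the entries of $y$ to the nearest multiple of $\lambda\kappa/16$.
\item Let $\hat y$ be $y$ clipped entrywise to $[f_j,f_j+t]$, and let $\hat D=\max_{s\in X_j}(f_j+t-\hat y)(s)$.
\end{enumerate}

\subsection{Convergence Behavior and Running Times}

The algorithm is correct for every game and every $\tau$. The trap number enters only through the running time.

\begin{theorem}[Residual convergence]\label{thm:main}
There is a universal constant $C$ with the following property. For every zero-sum Markov game, every $\gamma\in(0,1)$, every integer $\tau\ge1$ and every $\zeta\in(0,1)$, the call $\Solve(T,0,1,\zeta)$ returns a vector $v$ with $\norm{Tv-v}\le\zeta$. It evaluates $T$ at most
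\begin{equation}\label{eq:cost}
\tau\,(CnL^2)^{k(\tau)+1}\,\lceil\log_2(1/\zeta)\rceil
\end{equation}
times. If the game and $\gamma$ are rational with encoding length $\beta$, the number of bit operations is at most \eqref{eq:cost} times a fixed polynomial in $\beta$, $\log\tau$ and $\log(1/\zeta)$.
\end{theorem}

Section~\ref{sec:proof} contains the proof. The theorem gives the following guarantees for strategies.

\begin{corollary}[Running times]\label{cor:main}
Consider a rational game of encoding length $\beta$, including the discount factor if there is one. Let $k=k(\tau)$ and $\epsilon\in(0,1)$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item For the discounted reward, $\epsilon$-optimal stationary strategies can be computed in time $\tau(\beta+\log(\tau/\epsilon))^{O(k)}$.
\item If the game is turn-based, exactly optimal pure stationary strategies for the discounted reward can be computed in time $\tau(\beta+\log\tau)^{O(k)}$. The same bound holds for strategies that are Blackwell optimal, meaning optimal for all discount factors close enough to one. These are also optimal for the average reward.
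\item Let $T_1$ be the Shapley operator for $\gamma=1$. Suppose that $T_1u-u$ is constant for some $u$ with $\spn u\le H$, where $H\ge1$ is known. Then $\epsilon$-optimal stationary strategies for the average reward can be computed in time $\tau(\beta+\log(\tau H/\epsilon))^{O(k)}$.
\end{enumerate}
\end{corollary}

For example, turn-based games with $P_{s,a,b}\le c\mu$ are solved exactly in time $\beta^{O(c)}$. The algorithm does not need to know $\mu$.

\begin{remark}
No knowledge of $\tau$ is needed either. Run the algorithm in parallel for $\tau=2^i$, $i\ge0$, giving copy $i$ a share of the time proportional to $(i+1)^{-2}$. Every copy is correct, so we may stop when the first one finishes. Since $k(\tau)$ is nonincreasing, \eqref{eq:cost} then holds for all $\tau$ simultaneously, with a larger $C$ and an extra factor $O(\log^2(2\tau))$.
\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
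For (i), take $\zeta=(1-\gamma)\epsilon/2$ and apply \eqref{eq:greedy}.

For (ii), write $a$ for the action of the player who moves. We have $v^*=(I-\gamma P_\pi)^{-1}r_\pi$ for a profile $\pi$ that is greedy for $v^*$. By Cramer's rule, every nonzero gap $|r(s,a)+\gamma P_{s,a}v^*-v^*(s)|$ is at least $2^{-q}$, with $q$ polynomial in $\beta$. Taking $\zeta=2^{-q}/(4h)$ gives $\norm{v-v^*}\le2^{-q}/4$. Every action that is greedy for $v$ then has zero gap, so the greedy strategies are optimal.

For Blackwell optimality we use the usual threshold argument \cite{ll,am}. Let $v^\pi=(I-\gamma P_\pi)^{-1}r_\pi$. A profile $\pi$ is greedy for $v^*$ exactly when the numbers
\[
\det(I-\gamma P_\pi)\,\big(r(s,a)+\gamma P_{s,a}v^\pi-v^\pi(s)\big)
\]
are nonpositive at the maximizer's states and nonnegative at the minimizer's. Each is a polynomial in $1-\gamma$ of degree at most $n$, with rational coefficients of polynomial encoding length. By Cauchy's root bound, each has constant sign for $0<1-\gamma\le2^{-q'}$, with $q'$ polynomial in $\beta$. Solving the game at $\gamma=1-2^{-q'}$ therefore gives Blackwell optimal strategies. Against a fixed stationary strategy the opponent faces an MDP, which has a pure stationary best response. Since $(1-\gamma)v^\pi$ converges to the average reward of $\pi$ for every profile, these strategies are also average optimal.

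For (iii), we may assume that $H$ and $1/\epsilon$ are powers of two. Take $1-\gamma=\epsilon/(4H)$ and put $w=\gamma v^*$, so that $T_1w=v^*$ and $w=\gamma T_1w$. Then
\[
\spn{w-u}=\spn{\gamma(T_1w-T_1u)-(1-\gamma)u}\le\gamma\spn{w-u}+(1-\gamma)H.
\]
Hence $\spn{w-u}\le H$ and $\spn{v^*}\le\spn{T_1w-T_1u}+\spn u\le2H$. It follows that $\spn{T_1w-w}=(1-\gamma)\spn{v^*}\le\epsilon/2$. Use Theorem~\ref{thm:main} to find $v$ with $\norm{v-v^*}\le\epsilon/8$. Then $\spn{T_1(\gamma v)-\gamma v}\le\epsilon$, and \eqref{eq:greedy} applies.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We prove correctness first and then bound the depth of the recursion. Correctness consists of two claims, for inputs that satisfy the stated requirements:
\begin{align}
f=\Lift(F,v,\epsilon)&\quad\text{is returned and satisfies}\quad\norm{Ff-f}\le\epsilon/8,\label{eq:liftspec}\\
f=\Solve(F,v,\epsilon,\zeta)&\quad\text{is returned and satisfies}\quad\norm{Ff-f}\le\zeta.\label{eq:solvespec}
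\end{align}
We argue by induction on $|U|$, assuming \eqref{eq:solvespec} for all smaller nonempty sets.

\subsection{Error Bound for One Round}

Fix a call of \Lift. Define $\ell_j$ and $X_j$ by the formulas in the algorithm, also for the round in which it returns. We show that the following invariants hold at the start of round $j$:
\begin{align}
v&\le f_j\le v+z_j,\label{eq:I1}\\
f_j&\le Ff_j+j\kappa,\label{eq:I2}\\
f_j&\ge\min\{v+z_j,\ Ff_j\}-j\kappa,\label{eq:I3}\\
|X_j|&\le|U|-j.\label{eq:I4}
\end{align}
They hold for $j=0$ because $v\le Fv$. By \eqref{eq:I4}, $j\le n$, and so $j\kappa\le\epsilon/8$.

Suppose that the invariants hold and that round $j$ does not return. Then some state $s$ has $(Ff_j)(s)>f_j(s)+j\kappa$. At every such state, the minimum in \eqref{eq:I3} must be attained by its first term, so $\ell_j(s)\le j\kappa$. In particular,
\begin{equation}\label{eq:contact}
\min_{s\in U}\ell_j(s)\le\epsilon/8\qquad\text{and}\qquad X_j\ne\varnothing.
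\end{equation}
At these same states, $Ff_j\le F(v+z_j)\le v+\epsilon+z_j\le f_j+\epsilon+j\kappa$. At the remaining states, $Ff_j\le f_j+j\kappa$. Thus, on all of $U$,
\begin{equation}\label{eq:upper}
Ff_j\le f_j+\epsilon+j\kappa.
\end{equation}

We next define the exact quantities that a probe approximates. Let $\psi_t$ equal $f_j+t$ on $X_j$ and satisfy $\psi_t=G_t\psi_t$ on $U\setminus X_j$. Define $y_t$ and $D(t)$ by
\begin{equation}\label{eq:y}
y_t=(1-\lambda)G_ty_t+\lambda\psi_t,\qquad D(t)=\max_{s\in X_j}(f_j+t-y_t)(s).
\end{equation}
Both $\psi_t$ and $y_t$ are fixed points of monotone contractions, so they exist and are unique.

\begin{lemma}\label{lem:exact}
The function $D$ is nondecreasing and $1$-Lipschitz, with $D(0)=0$ and $D(\bar t)>3\delta$. For every $t\ge0$,
\[
f_j\le y_t\le f_j+t\qquad\text{and}\qquad\norm{G_ty_t-y_t}\le2\lambda D(t).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:I2}, $G_0f_j=f_j$. Hence $\psi_0=y_0=f_j$ and $D(0)=0$. For $t,d\ge0$ and every $g$,
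\begin{equation}\label{eq:shift}
G_tg\le G_{t+d}\,g\qquad\text{and}\qquad G_{t+d}(g+d)\le G_tg+d.
\end{equation}
The map that equals $f_j+t$ on $X_j$ and $G_tg$ elsewhere also satisfies \eqref{eq:shift}, and its fixed point is $\psi_t$. The comparison principle gives $\psi_t\le\psi_{t+d}\le\psi_t+d$. Consequently, $g\mapsto(1-\lambda)G_tg+\lambda\psi_t$ satisfies \eqref{eq:shift} as well, and $y_t\le y_{t+d}\le y_t+d$. This proves the bounds on $y_t$ and shows that $D$ is nondecreasing and $1$-Lipschitz.

By \eqref{eq:upper},
\[
G_ty_t\le F(f_j+t)+j\kappa\le f_j+\gamma t+\epsilon+2j\kappa\le f_j+\gamma t+2\epsilon.
\]
On the nonempty set $X_j$, we therefore have
\[
f_j+t-y_t=(1-\lambda)(f_j+t-G_ty_t)\ge(1-\lambda)\big((1-\gamma)t-2\epsilon\big).
\]
Since $(1-\gamma)\bar t\ge10\delta$ and $\lambda\le1/2$, this gives $D(\bar t)\ge5\delta-\epsilon>3\delta$.

On $X_j$, the entries of $\psi_t-y_t$ lie in $[0,D(t)]$. On $U\setminus X_j$,
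\[
|\psi_t-y_t|=(1-\lambda)|G_t\psi_t-G_ty_t|\le(1-\lambda)\norm{\psi_t-y_t}.
\]
Hence $\norm{\psi_t-y_t}=D(t)$. Finally, \eqref{eq:y} gives $y_t-G_ty_t=\frac{\lambda}{1-\lambda}(\psi_t-y_t)$, which proves the residual bound.
\end{proof}

\begin{lemma}\label{lem:probe}
The bisection in round $j$ ends after $O(L)$ probes. The last probe satisfies
\[
f_j\le\hat y\le f_j+t,\qquad\norm{G_t\hat y-\hat y}\le\kappa,\qquad\max_{s\in X_j}(f_j+t-\hat y)(s)\ge2\delta.
\]
\end{lemma}

\begin{proof}
Consider any probe. Let $g$ equal $f_j+t$ on $X_j$ and $f_j$ elsewhere. Then $f_j=G_0f_j\le G_tg\le f_j+t$. The starting vector in (P1) thus has residual at most $t\le\bar t$, as \Solve{} requires. By \eqref{eq:contact}, the recursive call is on a smaller set. The induction hypothesis and the contraction property give
\[
\|\hat\psi-\psi_t\|_\infty\le\frac{\kappa}{8h(1-\gamma)}\le\frac\kappa8.
\]
Let $e_i$ be the distance from $y_t$ after $i$ updates in (P2). Then $e_0\le\bar t$ and
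\[
e_{i+1}\le(1-\lambda)e_i+\frac{\lambda\kappa}8+\frac{\lambda\kappa}{16}.
\]
So $e_N\le\exp(-\lambda N)\bar t+3\kappa/16\le\kappa/4$. Clipping does not increase the error, because $y_t$ lies in $[f_j,f_j+t]$. Thus
\begin{equation}\label{eq:accuracy}
\norm{\hat y-y_t}\le\kappa/4\qquad\text{and}\qquad|\hat D-D(t)|\le\kappa/4\le\delta/4.
\end{equation}

By Lemma~\ref{lem:exact}, some $t^\circ\in[0,\bar t\,]$ has $D(t^\circ)=5\delta/2$. By \eqref{eq:accuracy} and the monotonicity of $D$, every unsuccessful probe keeps $t^\circ$ in $I$. Once $I$ has length at most $\delta/2$, its midpoint satisfies $|D(t)-5\delta/2|\le\delta/4$, and the probe succeeds. This takes at most $\lceil\log_2(20h)\rceil+1$ probes.

At the successful probe, $\hat D\ge2\delta$ and $D(t)\le4\delta$. Lemma~\ref{lem:exact} and \eqref{eq:accuracy} give $\norm{G_t\hat y-\hat y}\le8\lambda\delta+\kappa/2=\kappa$.
\end{proof}

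\subsection{Geometric Residual Decay Among Epochs}

\paragraph{Preservation of the invariants.}
Recall that $f_{j+1}=\hat y$ and $z_{j+1}=z_j+t$. Invariant \eqref{eq:I1} follows from $f_j\le\hat y\le f_j+t$. Invariant \eqref{eq:I2} follows from
\[
\hat y\le G_t\hat y+\kappa\le F\hat y+(j+1)\kappa.
\]
For \eqref{eq:I3}, observe that $F\hat y\le F(f_j+t)\le Ff_j+t$. Adding $t$ to \eqref{eq:I3} for round $j$ therefore gives
\[
f_j+t\ge\min\{v+z_{j+1},\ F\hat y\}-j\kappa.
\]
Combining this with $\hat y\ge G_t\hat y-\kappa\ge\min\{f_j+t,\ F\hat y\}-\kappa$ proves \eqref{eq:I3} for round $j+1$.

Finally, $\ell_{j+1}=\ell_j+(f_j+t-\hat y)$. By Lemma~\ref{lem:probe}, no lag decreases, and the lag of some state of $X_j$ grows by at least $2\delta$. Since $\ell_j\ge0$, that state is not in $X_{j+1}$. Hence $X_{j+1}\subsetneq X_j$, which proves \eqref{eq:I4}.

It follows that \Lift{} returns in some round $j\le n$. The stopping test and \eqref{eq:I2} give $\norm{Ff_j-f_j}\le j\kappa\le\epsilon/8$. This is \eqref{eq:liftspec}.

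\paragraph{One epoch of the outer loop.}
Suppose that $\norm{Fv-v}\le\epsilon$. In the first call to \Lift, the residual at $v$ is $(Fv-v)^+\in[0,\epsilon]$. By \eqref{eq:liftspec}, the output satisfies $\norm{Ff+(v-Fv)^+-f}\le\epsilon/8$. Hence
\[
-9\epsilon/8\le Ff-f\le\epsilon/8.
\]
In the second call, the residual at $-f$ is $\epsilon/8-(Ff-f)\in[0,2\epsilon]$. By \eqref{eq:liftspec}, the new vector $v$ satisfies $\norm{\epsilon/8-(Fv-v)}\le\epsilon/4$. Thus $\norm{Fv-v}\le\epsilon/2$. This proves \eqref{eq:solvespec} and completes the induction. The initial call is valid because $\norm{T0}\le1$.

\subsection{Recursion Depth Bound}

So far we have not used the transition structure. The next lemma recognizes traps as sublevel sets of functions with small drift.

\begin{lemma}\label{lem:trap}
Let $\ell:S\to[0,\infty)$, $X\subseteq S$, $\eta\ge0$ and $\theta>0$. Suppose that $\ell\ge\theta$ outside $X$, and that $P_\pi\ell\le\ell+\eta$ on $X$ for some profile $\pi$. If $\ell(s)+\tau\eta<\theta/4$ for some $s\in X$, then $X$ is a $\tau$-trap.
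\end{lemma}

\begin{proof}
Start the chain at $s$, and let $\sigma$ be its first exit time from $X$. The process $\ell(S_{i\wedge\sigma})-\eta\,(i\wedge\sigma)$ is a supermartingale. Hence
\[
\theta\,\mathbb P_s^\pi(\sigma\le\tau)\le\mathbb E_s^\pi\,\ell(S_{\tau\wedge\sigma})\le\ell(s)+\tau\eta<\theta/4.\qedhere
\]
\end{proof}

The following proposition is the main structural fact about the algorithm.

\begin{proposition}\label{prop:pinned}
In any call of \Lift, if round $j\ge1$ does not return, then $X_j$ is a $\tau$-trap of the original game.
\end{proposition}

\begin{proof}
Let $u=f_j-v$ on $U$ and $u=0$ outside $U$. By \eqref{eq:I1}, $0\le u\le z_j$. Choosing the maximizing actions in \eqref{eq:admissible} gives a profile $\pi$ with $Ff_j-Fv\le P_\pi u$ on $U$. By \eqref{eq:I2} and $v\ge Fv-\epsilon$,
\[
u\le Ff_j-Fv+j\kappa+\epsilon\le P_\pi u+\tfrac98\epsilon\qquad\text{on }U.
\]
Thus $\ell=z_j-u$ is nonnegative on $S$, agrees with $\ell_j$ on $U$, and satisfies $P_\pi\ell\le\ell+\frac98\epsilon$ on $U$.

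On $U\setminus X_j$ we have $\ell>\delta$ by definition. Outside $U$ we have $\ell=z_j\ge z_1\ge2\delta$, because Lemma~\ref{lem:probe} forces $t\ge2\delta$ in every completed round. By \eqref{eq:contact}, some $s\in X_j$ satisfies
\[
\ell(s)+\tfrac98\tau\epsilon\le\tfrac54\tau\epsilon<\delta/4.
\]
Lemma~\ref{lem:trap} now applies with $\theta=\delta$.
\end{proof}

Say that a call has depth $d$ if it is nested within $d$ executions of (P1). Round $0$ makes no recursive call, since $X_0=U$. By Proposition~\ref{prop:pinned}, every recursive call removes a trap from $U$. At depth $d$, the set $S\setminus U$ is therefore a union of $d$ disjoint traps. With $k=k(\tau)$, it follows that $d\le k$, and that a call of \Lift{} at depth $k$ returns no later than round $1$.

\subsection{Operator Evaluations and Bit Complexity}

Let $W_d$ be the largest number of evaluations made by a call of \Lift{} at depth $d$, including its recursive calls. At depth $k$ there is at most one bisection, so $W_k=O(LN)=O(n\tau L^2)$. At smaller depths there are $O(nL)$ probes. Each makes $N$ evaluations and at most one call of \Solve, which runs for
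\[
\lceil\log_2(8h\bar t/\kappa)\rceil=\lceil\log_2(3840\,n\tau h^2)\rceil=O(L)
\]
epochs, whatever the current value of $\epsilon$. Hence, for a universal constant $C_0\ge1$,
\[
W_k\le C_0n\tau L^2,\qquad W_d\le C_0nL^2\,(n\tau+W_{d+1})\quad(d<k).
\]
By induction, $W_d\le\tau(2C_0nL^2)^{k-d+1}$. The initial call has $\lceil\log_2(1/\zeta)\rceil$ epochs, each costing at most $2W_0+1$ evaluations. This proves \eqref{eq:cost}.

It remains to bound the sizes of the numbers. Each level of recursion multiplies $\epsilon$ by an integer of size $2^{O(L)}$ and halves it $O(L)$ times. Therefore all values of $\epsilon$, $\kappa$, $t$ and the rounding mesh are integer multiples of $1/M$, for one integer $M$ with $\log M=O(kL+\log(1/\zeta))$. Because of the rounding in (P2), so are the entries of every vector at which $T$ is evaluated. These entries have magnitude $2^{O(kL)}$, since a call of \Lift{} moves its vector by at most $n\bar t$.

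The only other vectors kept between updates are the shifts $(v-Fv)^+$, at most one per level. Their entries are sums and differences of multiples of $1/M$ and of entries of at most $k+1$ outputs of $T$. Since $k\le n$, all numbers have polynomial length. Each evaluation of $T$ consists of $n$ linear programs and takes polynomial time. This completes the proof of Theorem~\ref{thm:main}.\qed

\section{Strongly Polynomial Planning under Uniform Mixing}\label{sec:mixing}

The bound of Theorem~\ref{thm:main} still depends on the logarithm of the horizon, and its use for exact solutions depends on the encoding length. Both dependencies can be removed when $k(\tau)=1$. By Proposition~\ref{prop:conditions}, this covers games in which every profile mixes in time $\tau$, as well as the games with a common quickly reached state considered in \cite{ag}. In this section $\gamma\in(0,1]$.

An \emph{anchored epoch} from $v$ starts at $y_0=v$, computes
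\begin{equation}\label{eq:anchored}
y_{i+1}=(1-\alpha)Ty_i+\alpha v,\qquad\alpha=\frac1{64\tau},
\end{equation}
and returns $y_{128\tau}$. The proof of the next theorem is in Appendix~\ref{app:mixing}.

\begin{theorem}[Span convergence with one trap]\label{thm:mixing}
Suppose that $k(\tau)=1$. There is a vector $v^*$, unique up to an additive constant, for which $Tv^*-v^*$ is constant. If $v_l$ is obtained from $v_0$ by $l$ anchored epochs, then
\[
\spn{Tv_l-v_l}\le2^{-l}\spn{Tv_0-v_0}\qquad\text{and}\qquad\spn{v_l-v^*}\le8\tau\,2^{-l}\spn{Tv_0-v_0}.
\]
\end{theorem}

By \eqref{eq:greedy}, $O(\tau\log(1/\epsilon))$ evaluations thus give $\epsilon$-optimal strategies for the average reward, even with simultaneous moves. For turn-based games we obtain an exact solution.

\begin{corollary}[Strongly polynomial bound]\label{cor:strong}
For every $\gamma\in(0,1]$, optimal strategies of a turn-based game with $k(\tau)=1$ can be computed with
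\[
O\big(mn^3+m^2n\,\tau\log(2\tau)\big)
\]
arithmetic operations and comparisons. For rational inputs, all numbers have length polynomial in $\tau$ and the encoding length.
\end{corollary}

\begin{proof}
For a vector $v$, let $\Delta_v(s,a)=|r(s,a)+\gamma P_{s,a}v-(Tv)(s)|$. When $v^*$ is replaced by $v$, both $\gamma P_{s,a}v^*$ and $(Tv^*)(s)$ change by an amount between $\gamma\min(v-v^*)$ and $\gamma\max(v-v^*)$. Hence
\begin{equation}\label{eq:gap}
|\Delta_v(s,a)-\Delta_{v^*}(s,a)|\le\spn{v-v^*}.
\end{equation}
We maintain a set of surviving actions, initially all actions, that contains every action with $\Delta_{v^*}=0$. In particular, every state has a surviving action.

In each phase, choose any profile $\pi$ of surviving actions and let $T_\pi v=r_\pi+\gamma P_\pi v$. Fix a state $s_0$, and solve
\[
T_\pi v=v+g,\qquad v(s_0)=0
\]
for the vector $v$ and the scalar $g$. The game restricted to $\pi$ also has trap number one. Theorem~\ref{thm:mixing}, applied to this restricted game with $l=0$, shows that the system has a unique solution and that
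\[
\spn{v-v^*}\le8\tau\spn{T_\pi v^*-v^*}=8\tau\spn{T_\pi v^*-Tv^*}\le16\tau\max_s\Delta_{v^*}(s,\pi(s)).
\]

Let $\epsilon=\spn{Tv-v}$. If $\epsilon=0$, return the greedy strategies, which are optimal by \eqref{eq:greedy}. Otherwise, since $\epsilon\le2\spn{v-v^*}$, some action of $\pi$ has $\Delta_{v^*}\ge\epsilon/(32\tau)$. Run $\lceil\log_2(1024\tau^2)\rceil$ anchored epochs from $v$ to obtain $v'$ with $\spn{v'-v^*}\le\epsilon/(128\tau)$. Delete every action with $\Delta_{v'}>\epsilon/(128\tau)$. By \eqref{eq:gap}, this deletes an action of $\pi$ and no action with $\Delta_{v^*}=0$.

There are thus at most $m$ phases. Each solves one linear system and makes $O(\tau\log(2\tau))$ evaluations of $T$, at a cost of $O(mn)$ operations each. Every phase starts afresh from the input data. Each update \eqref{eq:anchored} multiplies the common denominator by at most $64\tau$ times the product of the input denominators. This gives the bound on the length of the numbers.
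\end{proof}

\section{Conclusion}

We have shown that planning in a zero-sum Markov game takes time linear in the relaxation scale $\tau$ and polylogarithmic in the horizon, provided that only boundedly many disjoint regions can hold the process for $\tau$ steps. For turn-based games this gives exact polynomial-time algorithms under metastability or bounded concentrability, and a strongly polynomial algorithm under uniform mixing.

Three questions remain. The first is whether the running time can be improved to $\varphi(k)\,\mathrm{poly}(\beta,\tau)$ for some function $\varphi$. The second is whether a strongly polynomial algorithm exists for fixed $k\ge2$. The third is whether it suffices to bound the trap number over unilateral deviations from an equilibrium, rather than over all profiles.

\appendix

\section{Proofs for Section~\ref{sec:mixing}}\label{app:mixing}

\subsection{Span Error Bound}

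With only one trap, the residual determines a vector up to a constant shift, and does so stably. For MDPs, estimates of this kind appear in \cite{wbg,zc}.

\begin{proposition}\label{prop:error}
If $k(\tau)=1$ and $\gamma\in(0,1]$, then for all $u,v\in\R^S$,
\[
\spn{u-v}\le8\tau\spn{(Tu-u)-(Tv-v)}.
\]
\end{proposition}

\begin{proof}
Let $w=u-v$, $\rho=Tu-Tv-w$ and $\eta=\spn\rho$. Adding a constant to $u$ changes neither $\spn w$ nor $\eta$. We may therefore assume that $\max w=-\min w=\theta$.

By \eqref{eq:dominate}, applied in both orders, there are profiles $\pi$ and $\pi'$ with
\[
\gamma P_{\pi'}w\le w+\rho\le\gamma P_\pi w.
\]
Thus $\rho\le0$ at a maximizer of $w$, and $\rho\ge0$ at a minimizer. It follows that $\norm\rho\le\eta$.

Suppose that $\theta>4\tau\eta$. On $X=\{w>0\}$ we have $w^+\le P_\pi w^++\eta$. So the nonnegative function $\ell=\theta-w^+$ satisfies $P_\pi\ell\le\ell+\eta$ on $X$. It equals $\theta$ outside $X$ and vanishes at a maximizer of $w$. By Lemma~\ref{lem:trap}, $X$ is a $\tau$-trap. The same argument with $-w$ and $\pi'$ shows that $\{w<0\}$ is a $\tau$-trap. These traps are disjoint, which contradicts $k(\tau)=1$. Hence $\spn w=2\theta\le8\tau\eta$.
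\end{proof}

\subsection{Proof of Theorem~\ref{thm:mixing}}

\paragraph{Existence and uniqueness.}
For $\gamma<1$, the discounted value $v^*_\gamma$ has zero residual. Proposition~\ref{prop:error}, applied to $v^*_\gamma$ and $0$, gives $\spn{v^*_\gamma}\le8\tau$. For a fixed state $s_0$, the vectors $v^*_\gamma-v^*_\gamma(s_0)$ are therefore bounded and have constant residuals. The Shapley operator is jointly continuous in $\gamma$ and its argument, so any limit point as $\gamma\uparrow1$ has constant residual for $\gamma=1$. In both cases, uniqueness up to a constant follows from Proposition~\ref{prop:error}.

\paragraph{Decay in one epoch.}
Consider an epoch from $v$, and put $\epsilon=\spn{Tv-v}$ and $d=\spn{v-v^*}$. By Proposition~\ref{prop:error}, $d\le8\tau\epsilon$. Since $T$ is nonexpansive in the span seminorm and $Tv^*-v^*$ is constant, induction on \eqref{eq:anchored} gives
\[
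\spn{y_i-v^*}\le d\qquad\text{and}\qquad\spn{y_{i+1}-y_i}\le(1-\alpha)^i\epsilon.
\]
In particular, $\spn{Ty_i-v}\le2d$. We also have the identity
\[
Ty_i-y_i=(y_{i+1}-y_i)+\alpha(Ty_i-v).
\]
At $i=128\tau$, it follows that
\[
\spn{Ty_i-y_i}\le e^{-2}\epsilon+16\alpha\tau\epsilon\le\epsilon/2.
\]
Iterating over the epochs proves the first inequality of the theorem. The second follows from Proposition~\ref{prop:error}.\qed

\end{document}
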